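\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{obs}{Observation}

\newcommand{\mA}{\mathbb{A}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\balpha}{\bm{\alpha}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\Mx}{M_{\mathrm{x}}}
\newcommand{\lip}{\mathrm{lip}}
\newcommand{\lf}{\underline{f}}
\newcommand{\uf}{\overline{f}}

\title{What Is a Support Worth? \\ Wasserstein Classification and Regression \\ with Bounded and Discrete Features}
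\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} A Wasserstein learning problem can either respect the support of its features or treat them as continuous and unbounded. The second option is a regularized learning problem and is much easier to solve. We ask how much can be lost by choosing it. \\
\textbf{Methodology/results:} For support vector classification and regression, the loss is bounded by a geometric constant $\Gamma$ of the support. The bound is exact for the hinge loss, even if the regularization weight is tuned in hindsight. Ellipsoids have $\Gamma=1$ under every norm. Every other convex body of dimension at least three has $\Gamma>1$ under all strictly convex norms, and arbitrarily large $\Gamma$ under some. For the $\ell_r$-ball in $\mR^M$ with $\ell_q$-transportation costs, $\Gamma$ is within a factor of two of $M^{\max\{0,\,2-1/q-r\}}$. For discrete features with pairwise interactions and Hamming costs, $\Gamma$ lies between $2\Delta-1$ and $2\Delta+2$, where $\Delta$ is the maximum degree of the interaction graph. It equals $2K-3$ if all pairs of $K$ binary features interact. \\
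\textbf{Managerial implications:} The largest possible benefit of modeling a support can be assessed before any data is collected. It is nil for ellipsoids and small for boxes with $\ell_q$-costs, but it is large when a discrete feature is crossed with many others.
\end{abstract}

\section{Introduction}

Wasserstein learning selects a prediction model that performs well under all distributions near the empirical one. If the features may move anywhere in a normed space, then the worst-case loss of a linear model is its empirical loss plus a norm penalty \citep{MEK18,SKM19,BKM19}. Real features are often bounded or discrete. Confining nature to their support makes the formulation less conservative, but also harder to solve.

\citet{BSW23} develop this approach for mixed features, building on \citet{SBHW22}; \citet{SJGV25} add feature-specific transportation costs. \citet{BSW23} show that the unbounded continuous-feature formulation can hedge against meaningless distributions, that their own objective is not an empirical loss plus a regularizer, and that respecting the support can help in experiments. Their first two findings concern the objective at a fixed model. A learner, however, only uses the minimizer, and two very different objectives can have the same minimum. We therefore ask: \emph{for which supports, and by how much, does the optimal model improve when the support is respected?}

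We answer this question for the hinge, $\tau$-insensitive and absolute losses. Our contributions are as follows.
\begin{enumerate}
\item[\emph{(i)}] For \emph{arbitrary supports}, we identify a constant $\Gamma$, the support premium, that does not depend on the data or the radius. Knowing the support is worth at most a factor $\Gamma$, both in the radius and in the worst-case loss. Both statements are tight for the hinge loss, whatever the support.
\item[\emph{(ii)}] For \emph{bounded continuous features}, we prove a dichotomy. In three or more dimensions, a convex support is either an ellipsoid and worthless under every norm, or it is arbitrarily valuable under suitable norms. We also determine the premium of all $\ell_r$-balls under all $\ell_q$-norms up to a factor of two. With Euclidean costs, it is bounded in the dimension precisely when $r\geq 3/2$.
\item[\emph{(iii)}] For \emph{discrete features}, we show that the premium is governed by the maximum degree of the interaction graph, rather than by the number of features or levels. We compute it exactly for binary features with all pairwise interactions.
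\end{enumerate}

Apart from \citet{BSW23}, the closest work is that of \citet{ZYG24}. They show that the Wasserstein newsvendor problem over \emph{all} measurable policies reduces to Lipschitz regularization, and the idea of improving a robust policy by replacing it with a Lipschitz one is theirs. In a parametric class, the replacement may not be available, and $\Gamma$ measures the resulting loss. \citet{WLM22}, \citet{CLT24} and \citet{GCK24} give conditions under which the robust and regularized objectives agree, exactly or asymptotically, at a given model. We are not aware of published bounds that compare the two minima sharply when the objectives disagree. For centrally symmetric supports, our question leads to best coapproximation \citep{FF72} and to the minimal points of \citet{BM77}, whose connection with Hilbert spaces is classical. Our dichotomy relies on the ellipsoid characterizations of \citet{B16}, \citet{K39} and \citet{M59}.

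Section~\ref{sec:model} states the two learning problems, and Section~\ref{sec:premium} relates them through the support premium. Sections~\ref{sec:cont} and~\ref{sec:disc} study bounded continuous and discrete features, respectively, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\textbf{Notation.} We write $[N]=\{1,\ldots,N\}$ and $t_+=\max\{t,0\}$. The vectors $\mathbf{1}$ and $\mathbf{e}_i$ are the all-ones and canonical basis vectors. We use $\|\cdot\|_*$ for the dual norm, $\cS_\mA$ for the support function of a set $\mA$, and $\lip(f)$ for the Lipschitz modulus of $f$. A convex body is a compact convex set with non-empty interior.

\section{Wasserstein Learning with and without a Support}\label{sec:model}

We observe samples $(\bx^n,\ba^n,y^n)$, $n\in[N]$. The features $\bx\in\mR^{\Mx}$, $\Mx\geq0$, are unbounded. The features $\ba$ belong to a compact metric space $(\mA,d)$, the \emph{support}. A model $(\bbeta,f)\in\mR^{\Mx}\times\cF$ predicts $\bbeta^\top\bx+f(\ba)$, where
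\[
\cF=\{w_0+\bw^\top\bm{\phi}(\cdot) \,:\, (w_0,\bw)\in\mR^{1+M}\}
\]
for a Lipschitz continuous encoding $\bm{\phi}:\mA\to\mR^M$, $M\geq1$, whose image affinely spans $\mR^M$. Examples are the identity on a convex body and the one-hot encoding of discrete features, with or without interaction terms.

A prediction $t$ for sample $n$ incurs the loss $\ell_n(t)=L(y^nt)$ in classification and $\ell_n(t)=L(t-y^n)$ in regression. Throughout the paper, $L(e)$ is the distance from $e$ to a non-empty closed interval $I\neq\mR$. The choices $I=[1,\infty)$, $[-\tau,\tau]$ and $\{0\}$ give the hinge, $\tau$-insensitive and absolute losses. Up to scaling, these are the piece-wise affine losses in the experiments of \citet{BSW23}. As in their Theorem~4, nature does not perturb the outputs. For a radius $\epsilon>0$, the worst-case loss is thus
\[
W_\epsilon(\bbeta,f)=\sup\bigg\{\frac1N\sum_{n\in[N]}\mE_{\mQ_n}\big[\ell_n(\bbeta^\top\bx+f(\ba))\big] \,:\, \frac1N\sum_{n\in[N]}\mE_{\mQ_n}\big[\|\bx-\bx^n\|+d(\ba,\ba^n)\big]\leq\epsilon\bigg\},
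\]
where $\mQ_1,\ldots,\mQ_N$ range over the distributions on $\mR^{\Mx}\times\mA$. Dualizing the single, strictly feasible constraint and maximizing over $\bx$ gives the standard representation \citep[cf.][Observation~1 and Lemma~1]{BSW23}
\begin{equation}\label{eq:dual}
W_\epsilon(\bbeta,f)=\inf_{\lambda>0,\;\lambda\geq\|\bbeta\|_*}\;\lambda\epsilon+\frac1N\sum_{n\in[N]}\max_{\ba\in\mA}\big\{\ell_n(\bbeta^\top\bx^n+f(\ba))-\lambda d(\ba,\ba^n)\big\}.
\end{equation}
We compare $W_\epsilon$ with the regularized loss
\begin{equation}\label{eq:reg}
R_\epsilon(\bbeta,f)=\frac1N\sum_{n\in[N]}\ell_n(\bbeta^\top\bx^n+f(\ba^n))+\epsilon\Lambda(\bbeta,f),
\qquad \Lambda(\bbeta,f)=\max\{\|\bbeta\|_*,\,\lip(f)\}.
\end{equation}
The optimal values over all models are denoted by $W^\star(\epsilon)$ and $R^\star(\epsilon)$.

An \emph{unbounded continuous-feature formulation} lets the encoded features $\bm{\phi}(\ba)$ move throughout $\mR^M$, at a cost given by a norm $\|\cdot\|'$. We call it \emph{conservative} if it overcharges none of the original moves, that is, if $\|\bm{\phi}(\ba)-\bm{\phi}(\ba')\|'\leq d(\ba,\ba')$ for all $\ba,\ba'\in\mA$.

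\begin{obs}\label{obs:best}
The worst-case loss of every conservative unbounded continuous-feature formulation is at least $R_\epsilon$, with equality for one such formulation. Moreover, $R_\epsilon\geq W_\epsilon$.
\end{obs}

A gap between $W^\star$ and $R^\star$ therefore cannot be blamed on a poor choice of the norm $\|\cdot\|'$.

\section{The Support Premium}\label{sec:premium}

The largest $1$-Lipschitz minorant and the smallest $1$-Lipschitz majorant of $f\in\cF$ are
\[
\lf(\ba)=\min_{\ba'\in\mA}\{f(\ba')+d(\ba,\ba')\}
\quad\text{and}\quad
\uf(\ba)=\max_{\ba'\in\mA}\{f(\ba')-d(\ba,\ba')\}.
\]
They record how far nature can push a prediction, net of transportation costs. In general, they do not belong to $\cF$.

\begin{defi}[Support Premium]
A function $g\in\cF$ is a \emph{substitute} for $f\in\cF$ if $\lf\leq g\leq\uf$ on $\mA$. The \emph{support premium} of $(\mA,d,\cF)$ is
\[
\Gamma=\sup_{f\in\cF}\;\min\{\lip(g) \,:\, g\text{ is a substitute for }f\}.
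\]
\end{defi}

The substitutes for $f$ form a compact convex set that contains $f$, so the minimum is attained. A function with $\lip(f)=1$ is its own only substitute, and hence $\Gamma\geq1$. Rescaling $d$ does not affect $\Gamma$.

\begin{thm}[Value of the Support]\label{thm:value}
\leavevmode
\begin{enumerate}
\item[(i)] Assume that $\Gamma<\infty$. For every training set and every $\epsilon>0$, we have
\[
R^\star(\epsilon/\Gamma)\;\leq\;W^\star(\epsilon)\;\leq\;R^\star(\epsilon),
\]
and every minimizer $(\bbeta,f)$ of $R_\epsilon$ satisfies $W_\epsilon(\bbeta,f)\leq\Gamma\cdot W^\star(\epsilon)$.
\item[(ii)] Consider classification with the hinge loss, and let $0<\gamma<\Gamma$. Then $W^\star(\epsilon)<R^\star(\epsilon/\gamma)$ for some training set and some $\epsilon>0$.
\item[(iii)] Assume in addition to (ii) that $\Mx\geq2$ and that $\bx$ is transported in the $\ell_1$-norm. Then there are a training set and a radius $\epsilon$ such that $W^\star(\epsilon)<1/\gamma$, whereas $W_\epsilon(\bbeta,f)\geq1$ for every $\rho>0$ and every minimizer $(\bbeta,f)$ of $R_\rho$.
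\end{enumerate}
\end{thm}

If $\Gamma=1$, then the regularized estimator solves the support-constrained problem on every training set. If $\Gamma$ is large, then part~\emph{(iii)} shows that no rule for selecting the radius, including cross-validation, can compensate for ignoring the support. Indeed, the all-zero model has a hinge loss of $1$, and no model on the regularization path improves on it in the worst case.

Mixed features can be analyzed one block at a time.

\begin{obs}\label{obs:product}
Let $\mA=\mA_1\times\mA_2$ carry the metric $d_1+d_2$, and let $\cF$ consist of the functions $f_1(\ba_1)+f_2(\ba_2)$ with $f_i\in\cF_i$. Then $\Gamma=\max\{\Gamma_1,\Gamma_2\}$, where $\Gamma_i$ is the premium of $(\mA_i,d_i,\cF_i)$.
\end{obs}

\section{Bounded Continuous Features}\label{sec:cont}

In this section, $\mA\subseteq\mR^M$ is a convex body, $d$ is induced by a norm $\|\cdot\|$ on $\mR^M$, and $\cF$ consists of the affine functions. Thus, $\lip(w_0+\bw^\top\ba)=\|\bw\|_*$, and $R_\epsilon$ is the worst-case loss that results from dropping the constraint $\ba\in\mA$.

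\subsection{Supports without Value}

\begin{thm}[Ellipsoid Dichotomy]\label{thm:ellipsoid}
Let $M\geq3$.
\begin{enumerate}
\item[(i)] If $\mA$ is an ellipsoid, then $\Gamma=1$ for every norm.
\item[(ii)] If $\mA$ is not an ellipsoid, then $\Gamma>1$ for every strictly convex norm, and $\Gamma$ is unbounded over the Mahalanobis norms $\|\ba\|=(\ba^\top\bm{\Sigma}\ba)^{1/2}$, $\bm{\Sigma}\succ\bm{0}$.
\end{enumerate}
\end{thm}

Part~\emph{(i)} requires no relation between the ellipsoid and the norm. It holds for all radii, and even if all samples lie on the boundary of $\mA$. The support constraint can then reduce the worst-case loss of many models, but it never reduces the optimal value.

The mechanism behind part~\emph{(ii)} is as follows. For a non-ellipsoidal body, there is a direction $\bv$ with a peculiar property. One can place positive samples where they cannot move along $-\bv$, and negative samples where they cannot move along $\bv$, such that the mean of the former exceeds the mean of the latter by a positive multiple of $\bv$. Nature's cheapest way to align the two means is then blocked.

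\subsection{Norm Balls and Boxes}

We next quantify the premium for the most common supports.

\begin{thm}[Premium of Norm Balls]\label{thm:balls}
Let $\mA$ be the unit $\ell_r$-ball in $\mR^M$, $M\geq2$, and let $\|\cdot\|=\|\cdot\|_q$, where $q,r\in[1,\infty]$. Then
\[
\tfrac12M^{\theta}\;\leq\;\Gamma\;\leq\;2M^{\theta}
\qquad\text{with}\qquad
\theta=\max\{0,\;2-1/q-r\}.
\]
For the box ($r=\infty$), the supremum of $\Gamma$ over all dimensions $M$ is exactly $2^{1-1/q}$.
\end{thm}

Under Euclidean costs, a box is therefore worth at most a factor of $\sqrt2$, whereas an $\ell_1$-ball is worth a factor of order $\sqrt{M}$. Since $r=2$ gives a worthless support, one might expect the transition between these regimes to occur there. In fact, it occurs at $r=3/2$.

\section{Discrete Features with Interactions}\label{sec:disc}

We now let $\mA$ be the support of $K$ discrete features $\bz=(\bz_1,\ldots,\bz_K)$, each with finitely many and at least two levels. We use the ground metric of \citet{BSW23},
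\[
d(\bz,\bz')=\big|\{m\in[K] \,:\, \bz_m\neq\bz'_m\}\big|^{1/p},\qquad p\geq1.
\]
Linear models for such data commonly include crossed features, such as the hour of the day by the day of the week. Given an \emph{interaction graph} on $[K]$, we let $\cF$ consist of the functions
\[
f(\bz)=\sum_{m\in[K]}f_m(\bz_m)+\sum_{\{m,m'\}\text{ is an edge}}f_{mm'}(\bz_m,\bz_{m'}),
\]
where $f_m$ and $f_{mm'}$ are arbitrary. Let $\Delta$ be the maximum degree of the graph.

\begin{thm}[Premium of Discrete Features]\label{thm:discrete}
\leavevmode
\begin{enumerate}
\item[(i)] For every interaction graph, all numbers of levels and every $p\geq1$, we have
\[
\Big(2-\frac{3}{\Delta+1}\Big)(\Delta+1)^{1/p}\;\leq\;\Gamma\;\leq\;2(\Delta+1)^{1/p}.
\]
In particular, $2\Delta-1\leq\Gamma\leq2\Delta+2$ when $p=1$.
\item[(ii)] If $p=1$ and all pairs of $K\geq3$ binary features interact, then $\Gamma=2K-3$.
\end{enumerate}
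\end{thm}

Discreteness can thus be of large value only in the presence of interactions, and a single feature with many partners suffices. To see why, let $p=1$ and consider $f=\sigma\cdot(\mathbf{1}^\top\bu-\frac12)$ with $\sigma\in\{\pm1\}$ and $\bu\in\{0,1\}^\Delta$. Starting from a sample with at most one active indicator $u_j$, each changed feature alters the prediction by at most $1$ on average. The regularizer instead charges for the jump of $2\Delta-1$ that a change of $\sigma$ causes at $\bu=\mathbf{1}$, although nature would first have to pay for getting there.

The upper bound has an algorithmic consequence. Evaluating $W_\epsilon$ is NP-hard already for $\Delta=3$, since for $N=1$ and $\epsilon\geq K$ it includes the maximum cut problem on graphs of degree at most three \citep{Y78}. For $p=1$, on the other hand,
\[
\lip(f)=\max_{m,\,\bz_m,\,\bz'_m}\Big\{f_m(\bz_m)-f_m(\bz'_m)+\sum_{m'\text{ adjacent to }m}\max_{\bz_{m'}}\big[f_{mm'}(\bz_m,\bz_{m'})-f_{mm'}(\bz'_m,\bz_{m'})\big]\Big\}.
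\]
Minimizing $R_\epsilon$ is therefore a convex program of polynomial size. By Theorems~\ref{thm:value} and~\ref{thm:discrete}, its solution is a $(2\Delta+2)$-approximation for the Wasserstein learning problem, however many features there are.

\section{Conclusions}\label{sec:concl}

The value of a support in Wasserstein learning depends on how steep a model must be to fit between the Lipschitz envelopes of another model. This criterion singles out the ellipsoids among convex supports, reveals a threshold among norm balls, and ties the value of discreteness to the degree of the interaction graph.

Our results concern the worst-case loss over the ambiguity set, and they make no claim about the test error under a particular distribution. They also exploit that the loss has unit slope wherever it is positive, so they do not cover the logistic and Huber losses. Finally, the exact premium of a general interaction graph remains open. For $p=1$, Theorem~\ref{thm:discrete} confines it to an interval of length three.

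\section*{Appendix: Proofs}

We use the following minimax theorem \citep{F53}. If $X$ is a compact convex subset of a finite-dimensional space, $Y$ is convex, and $F:X\times Y\to\mR$ is convex and continuous in its first argument and concave in its second, then $\min_X\sup_YF=\sup_Y\min_XF$.

\subsection*{A.1\quad Proofs for Sections~\ref{sec:model} and~\ref{sec:premium}}

\begin{proof}[\bf Proof of Observation~\ref{obs:best}]
Let $f=w_0+\bw^\top\bm{\phi}$. Applying~\eqref{eq:dual} with all features unbounded shows that the worst-case loss of the unbounded formulation is~\eqref{eq:reg} with $\lip(f)$ replaced by $\|\bw\|'_*$. If the formulation is conservative, then $|f(\ba)-f(\ba')|\leq\|\bw\|'_*\,d(\ba,\ba')$, and so $\|\bw\|'_*\geq\lip(f)$. The map $\bw\mapsto\lip(\bw^\top\bm{\phi})$ is a norm because $\bm{\phi}(\mA)$ affinely spans $\mR^M$. Its dual norm is conservative and gives equality. Finally, for $\lambda>\Lambda(\bbeta,f)$, the $n$-th maximum in~\eqref{eq:dual} is attained at $\ba^n$. Letting $\lambda\downarrow\Lambda(\bbeta,f)$ gives $W_\epsilon\leq R_\epsilon$.
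\end{proof}

The proof of Theorem~\ref{thm:value} requires a dual description of substitutes. For finitely supported distributions $\mP^+,\mP^-$ on $\mA$ with expectations $\mE_+,\mE_-$, we define
\[
\delta(\mP^+,\mP^-)=\max\{\mE_+[g]-\mE_-[g] \,:\, g\in\cF,\ \lip(g)\leq1\}\;\geq\;0.
\]

\begin{lem}\label{lem:dual}
Let $\gamma>0$. A function $f\in\cF$ has a substitute $g$ with $\lip(g)\leq\gamma$ if and only if
\[
\mE_+[\,\lf\,]-\mE_-[\,\uf\,]\;\leq\;\gamma\,\delta(\mP^+,\mP^-)\qquad\text{for all finitely supported }\mP^+,\mP^-.
\]
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dual}]
If $g$ is such a substitute, then the left-hand side is at most $\mE_+[g]-\mE_-[g]\leq\gamma\delta(\mP^+,\mP^-)$. Conversely, fix $\ba^0\in\mA$ and let $X=\{g\in\cF:\lip(g)\leq\gamma,\ g(\ba^0)=0\}$, which is compact and convex. The condition says that
\[
\sup_{\mP^+,\mP^-}\;\min_{g\in X}\;\mE_+[\,\lf-g]-\mE_-[\,\uf-g]\;\leq\;0.
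\]
By the minimax theorem, some $g\in X$ satisfies $\max_\mA(\lf-g)\leq\min_\mA(\uf-g)$. Adding to $g$ any constant between these two numbers yields a substitute.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:value}]
We can write $\ell_n(t)=\max\{0,\,\underline{t}_n-t,\,t-\overline{t}_n\}$, where one of the two thresholds may be infinite. For a model of the form $(\bbeta,\lambda f)$ and the multiplier $\lambda>0$, the $n$-th maximum in~\eqref{eq:dual} thus equals
\begin{equation}\label{eq:env}
\max\big\{0,\;\;\underline{t}_n-\bbeta^\top\bx^n-\lambda\lf(\ba^n),\;\;\bbeta^\top\bx^n+\lambda\uf(\ba^n)-\overline{t}_n\big\}.
\end{equation}

\emph{Part (i).} Fix a model and a feasible multiplier $\lambda$ in~\eqref{eq:dual}, and write the model as $(\bbeta,\lambda f)$. Let $g$ be a substitute for $f$ with $\lip(g)\leq\Gamma$. Then~\eqref{eq:env} is at least $\ell_n(\bbeta^\top\bx^n+\lambda g(\ba^n))$. Also, $\Lambda(\bbeta,\lambda g)\leq\Gamma\lambda$ because $\|\bbeta\|_*\leq\lambda$ and $\Gamma\geq1$. The objective in~\eqref{eq:dual} is therefore at least $R_{\epsilon/\Gamma}(\bbeta,\lambda g)$, which proves that $W^\star(\epsilon)\geq R^\star(\epsilon/\Gamma)$. Observation~\ref{obs:best} gives $W^\star(\epsilon)\leq R^\star(\epsilon)$. Since losses are non-negative, $R_\epsilon\leq\Gamma R_{\epsilon/\Gamma}$. Any minimizer $(\bbeta,f)$ of $R_\epsilon$ hence satisfies
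\[
W_\epsilon(\bbeta,f)\;\leq\;R^\star(\epsilon)\;\leq\;\Gamma R^\star(\epsilon/\Gamma)\;\leq\;\Gamma W^\star(\epsilon).
\]

\emph{Part (ii).} Since $\gamma<\Gamma$, Lemma~\ref{lem:dual} provides $f$, $\mP^+$ and $\mP^-$ with
\[
B:=\mE_+[\,\lf\,]-\mE_-[\,\uf\,]\;>\;\gamma\delta,\qquad\text{where }\delta:=\delta(\mP^+,\mP^-).
\]
Both sides are continuous in the probabilities of the atoms, so we may take these probabilities to be rational. Form a training set with equally many samples of each label, in which $\ba$ has the empirical distribution $\mP^\pm$ among the samples with label $\pm1$. Set $\bx^n=\bm{0}$, and choose $\epsilon$ with $\gamma\delta<2\epsilon<B$.

The margin of a sample is its label times its prediction, and the empirical hinge loss is at least one minus the average margin. For any model, the average margin is at most $\Lambda\delta/2$. Thus, $R^\star(\epsilon/\gamma)\geq1$. On the other hand, if $\lambda>0$ satisfies $\lambda\max_\mA|f|\leq1$, then~\eqref{eq:dual} and~\eqref{eq:env} give
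\[
W_\epsilon(\bm{0},\lambda f)\;\leq\;\lambda\epsilon+\tfrac12\mE_+[1-\lambda\lf\,]+\tfrac12\mE_-[1+\lambda\uf\,]\;=\;1+\lambda(\epsilon-B/2)\;<\;1.
\]

\emph{Part (iii).} Keep $f$, $B$, $\delta$ and the pairs $(\ba^n,y^n)$ from part~\emph{(ii)}. Choose $\eta>0$ with $\gamma(\delta+2\eta)<B$, and let $\epsilon=\delta/2+\eta$. Set
\[
x^n_1=\begin{cases}\phantom{-}B/2-\lf(\ba^n)&\text{if }y^n=+1,\\-B/2-\uf(\ba^n)&\text{if }y^n=-1,\end{cases}
\qquad x^n_2=\eta y^n,
\]
and set all other components of $\bx^n$ to zero. For $\lambda=2/B$ and the model $(\lambda\mathbf{e}_1,\lambda f)$, all terms~\eqref{eq:env} vanish. Hence, $W^\star(\epsilon)\leq2\epsilon/B<1/\gamma$. By the definition of $B$, the feature $x_1$ has the same mean in both classes. The average margin of any model is therefore at most $\Lambda(\delta/2+\eta)=\Lambda\epsilon$, and so $R^\star(\epsilon)\geq1$.

Now let $(\bbeta,g)$ minimize $R_\rho$ for some $\rho>0$, and write $\Lambda=\max\{\|\bbeta\|_\infty,\lip(g)\}$. We claim that $\beta_2=\Lambda$. Otherwise $\Lambda>0$, and raising $\beta_2$ to $\Lambda$ strictly increases every margin without changing the penalty. Multiplying the resulting model by a factor slightly below one keeps all margins above their original values and strictly reduces the penalty, which contradicts optimality. Thus, $\|\bbeta\|_*=\Lambda$. Choosing $\ba=\ba^n$ in~\eqref{eq:dual} now shows that $W_\epsilon(\bbeta,g)\geq R_\epsilon(\bbeta,g)\geq1$.
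\end{proof}

\begin{proof}[\bf Proof of Observation~\ref{obs:product}]
The envelopes of $f_1+f_2$ are the sums of the envelopes of $f_1$ and $f_2$, and $\lip(g_1+g_2)=\max\{\lip(g_1),\lip(g_2)\}$. Adding substitutes shows that $\Gamma\leq\max\{\Gamma_1,\Gamma_2\}$. Conversely, if $g_1+g_2$ is a substitute for $f_1+0$, then $g_1+g_2(\ba_2)$ is a substitute for $f_1$ for any fixed $\ba_2$. Hence $\Gamma\geq\Gamma_1$, and likewise $\Gamma\geq\Gamma_2$.
\end{proof}

\subsection*{A.2\quad Proofs for Section~\ref{sec:cont}}

Adding a constant to $f$ shifts its substitutes by the same constant, so it suffices to consider linear $f$. We begin with two lemmas.

\begin{lem}\label{lem:coapprox}
Assume that $\mA=-\mA$. The function $f(\ba)=\bw^\top\ba$ has a substitute with gradient $\bw'$ if and only if
\begin{equation}\label{eq:coapprox}
\cS_\mA(\balpha-\bw')\;\leq\;\cS_\mA(\balpha-\bw)\qquad\text{for all }\balpha\text{ with }\|\balpha\|_*\leq1.
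\end{equation}
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:coapprox}]
By symmetry, $\uf(\ba)=-\lf(-\ba)$. If $c+\bw'^\top\ba$ is a substitute, then so is $-c+\bw'^\top\ba$, and hence so is their average $\bw'^\top\ba$. The same symmetry shows that $\bw'^\top\ba$ is a substitute if and only if it majorizes $\lf$ on $\mA$. The minimax theorem gives
\[
\lf(\ba)=\min_{\ba'\in\mA}\max_{\|\balpha\|_*\leq1}\{\bw^\top\ba'+\balpha^\top(\ba-\ba')\}=\max_{\|\balpha\|_*\leq1}\{\balpha^\top\ba-\cS_\mA(\balpha-\bw)\},
\]
and this is at most $\bw'^\top\ba$ for all $\ba\in\mA$ precisely when~\eqref{eq:coapprox} holds.
\end{proof}

Given $\bv\neq\bm{0}$, we call $\ba\in\mA$ a \emph{lower point} if $\ba-t\bv\notin\mA$ for all $t>0$, and an \emph{upper point} if $\ba+t\bv\notin\mA$ for all $t>0$. The next lemma is a dual form of the Blaschke--Marchaud theorem on planar shadow boundaries. We derive it from the following result of \citet{K39} and \citet{J47}: a real normed space of finite dimension at least three is Euclidean if each of its linear hyperplanes is the range of a projection of norm one.

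\begin{lem}\label{lem:shadow}
Let $\mA\subseteq\mR^M$, $M\geq3$, be a convex body that is not an ellipsoid. Then there are a vector $\bv\neq\bm{0}$ and finitely supported distributions $\mP^+$ on the lower points and $\mP^-$ on the upper points such that $\mE_+[\ba]-\mE_-[\ba]=\bv$.
\end{lem}

\begin{proof}[\bf Proof of Lemma~\ref{lem:shadow}]
We assume that no such $\bv$, $\mP^+$ and $\mP^-$ exist and show in three steps that $\mA$ is an ellipsoid.

We first construct, for each $\bv\neq\bm{0}$, an affine projection $\pi_{\bv}$ along $\bv$ onto a hyperplane such that $\pi_{\bv}(\mA)\subseteq\mA$. Choose coordinates $(\bu,s)\in\mR^{M-1}\times\mR$ in which $\bv=\mathbf{e}_M$, and write
\[
\mA=\{(\bu,s) \,:\, \bu\in U,\ \underline{s}(\bu)\leq s\leq\overline{s}(\bu)\}.
\]
For $\bu\in U$, let $G(\bu)$ be the supremum of $\mE[\underline{s}]$, and let $F(\bu)$ be the infimum of $\mE[\overline{s}]$, over all finitely supported distributions on $U$ with mean $\bu$. Then $G$ is concave, $F$ is convex, and both are finite on $U$. If $G(\bu)>F(\bu)$ for some $\bu$, we would obtain distributions on the lower and upper points whose means differ by a positive multiple of $\bv$, contrary to our assumption. Thus $G\leq F$, and Fenchel duality \citep[Theorem~31.1]{R70} provides an affine function $h$ with $\underline{s}\leq G\leq h\leq F\leq\overline{s}$ on $U$. We set $\pi_{\bv}(\bu,s)=(\bu,h(\bu))$.

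Next, equip $\mR^M$ with the norm whose unit ball is $\mA-\mA$. The linear part of $\pi_{\bv}$ is a projection of norm one with kernel $\mR\bv$. Its adjoint is a projection of norm one in the dual space, and its range is the annihilator of $\bv$. As $\bv$ is arbitrary, the dual space is Euclidean, and so $\mA-\mA$ is an ellipsoid. After a linear change of coordinates, $\mA-\mA$ is the Euclidean unit ball. Projections of norm one are then orthogonal, and hence the range of $\pi_{\bv}$ is a hyperplane orthogonal to $\bv$.

Finally, since $\mA-\mA$ is strictly convex, each linear function $\bw^\top\ba$ with $\bw\neq\bm{0}$ has a unique maximizer $\bm{c}(\bw)=\nabla\cS_\mA(\bw)$ on $\mA$, which depends continuously on $\bw$. If $\bv\perp\bw$, then $\pi_{\bv}(\bm{c}(\bw))$ is also a maximizer, so $\bm{c}(\bw)$ lies in the range of $\pi_{\bv}$. Therefore, $\bv^\top\bm{c}(\bw)=\bv^\top\bm{c}(\bw')$ whenever $\bv$ is orthogonal to both $\bw$ and $\bw'$. In other words, $\bm{c}(\bw)-\bm{c}(\bw')\in\mathrm{span}\{\bw,\bw'\}$, which means that any two of the lines $\bm{c}(\bw)+\mR\bw$ intersect. Translate $\mA$ so that the lines for $\mathbf{e}_1$ and $\mathbf{e}_2$ meet at the origin. For $\bw\notin\mathrm{span}\{\mathbf{e}_1,\mathbf{e}_2\}$, the line for $\bw$ meets this plane at most once, and it meets both coordinate axes. It thus passes through the origin, that is, $\nabla\cS_\mA(\bw)$ is a multiple of $\bw$. Such $\bw$ are dense because $M\geq3$, so the same holds for all $\bw\neq\bm{0}$. Hence, $\cS_\mA$ is constant on the unit sphere, and $\mA$ is a ball.
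\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ellipsoid}]
\emph{Part (i).} After an affine change of coordinates, which replaces the transportation norm by another norm, $\mA$ is the Euclidean unit ball and $\cS_\mA=\|\cdot\|_2$. The Euclidean projection $\bw'$ of $\bw$ onto the convex set $\{\balpha:\|\balpha\|_*\leq1\}$ is at least as close as $\bw$ to every point of that set. By Lemma~\ref{lem:coapprox}, it is the gradient of a substitute, and hence $\Gamma=1$.

\emph{Part (ii).} Take $\bv$, $\mP^+$ and $\mP^-$ from Lemma~\ref{lem:shadow}. Then $\delta(\mP^+,\mP^-)=\|\bv\|$, and Lemma~\ref{lem:dual} implies that
\begin{equation}\label{eq:lower}
\Gamma\cdot\|\bv\|\;\geq\;\mE_+[\,\lf\,]-\mE_-[\,\uf\,]\qquad\text{for every }f\in\cF.
\end{equation}

Assume first that the norm is strictly convex. Choose $\bw$ with $\|\bw\|_*=1$ and $\bw^\top\bv=\|\bv\|$. By strict convexity, $\bw^\top\bv'=\|\bv'\|$ holds only if $\bv'$ is a non-negative multiple of $\bv$. Let $f(\ba)=(1+\eta)\bw^\top\ba$ with $\eta>0$. Fix a lower point $\ba$, and let $\ba_\eta$ attain the minimum in $\lf(\ba)$. Then
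\[
0\;\leq\;f(\ba)-\lf(\ba)\;=\;(1+\eta)\bw^\top(\ba-\ba_\eta)-\|\ba-\ba_\eta\|\;\leq\;\eta\|\ba-\ba_\eta\|.
\]
Every limit point $\ba'$ of $\ba_\eta$ as $\eta\downarrow0$ thus satisfies $\bw^\top(\ba-\ba')=\|\ba-\ba'\|$. Since $\ba$ is a lower point, this forces $\ba'=\ba$. Hence $\ba_\eta\to\ba$ and $\lf(\ba)=f(\ba)-o(\eta)$. In the same way, $\uf=f+o(\eta)$ at each upper point. The right-hand side of~\eqref{eq:lower} therefore equals $(1+\eta)\|\bv\|-o(\eta)$, which proves that $\Gamma>1$.

For the last claim, choose coordinates $(\bu,s)$ in which $\bv=\mathbf{e}_M$, and consider the Mahalanobis norms $(T^2\|\bu\|_2^2+s^2)^{1/2}$, $T>0$. In each of them, $\bv$ has unit length. Let $f(\bu,s)=Cs$ for an arbitrary $C>0$. Fix a lower point $\ba=(\bu,s)$, and let $\ba_T=(\bu_T,s_T)$ attain the minimum in $\lf(\ba)$. The quantity $T\|\bu-\bu_T\|_2\leq f(\ba)-f(\ba_T)$ is bounded, so $\bu_T\to\bu$ as $T\to\infty$. Every limit point of $\ba_T$ thus has the form $(\bu,s')$ with $s'\geq s$. Since $f(\ba_T)\leq\lf(\ba)\leq f(\ba)$, it follows that $\lf(\ba)\to f(\ba)$. Likewise, $\uf\to f$ at each upper point. The right-hand side of~\eqref{eq:lower} tends to $C$, and so $\Gamma$ is unbounded.
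\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:balls}]
Let $q'$ and $s$ be the exponents conjugate to $q$ and $r$. Then $\|\cdot\|_*=\|\cdot\|_{q'}$, and~\eqref{eq:coapprox} reads
\begin{equation}\label{eq:ls}
\|\balpha-\bw'\|_s\;\leq\;\|\balpha-\bw\|_s\qquad\text{for all }\balpha\text{ with }\|\balpha\|_{q'}\leq1.
\end{equation}

\emph{Lower bounds.} The case $\theta=0$ follows from $\Gamma\geq1$, so let $\theta>0$, which implies $r<2$. If $r=1$, take $\bw=\frac12\mathbf{1}$. Condition~\eqref{eq:ls} for $\balpha=\mathbf{e}_i$ gives $w'_i\geq\frac12$, and so $\Gamma\geq\frac12M^{1-1/q}=\frac12M^\theta$. If $r>1$, let $\bw$ be the unique minimizer of $\sum_i\|\mathbf{e}_i-\bw\|_s^s$. This problem separates across the coordinates, and its solution is $\bw=b\mathbf{1}$ with
\[
1/b\;=\;1+(M-1)^{1/(s-1)}\;=\;1+(M-1)^{r-1}\;\leq\;2M^{r-1}.
\]
Condition~\eqref{eq:ls} for $\balpha=\mathbf{e}_1,\ldots,\mathbf{e}_M$ forces $\bw'=\bw$. Hence, $\Gamma\geq bM^{1-1/q}\geq\frac12M^\theta$.

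For the box, we have $s=1$. Let $M=2j-1$, and consider all vectors $\balpha$ with $j$ entries equal to $j^{-1/q'}$ and the others equal to zero. In each coordinate, a strict majority of these vectors is non-zero. The sum of the $\ell_1$-distances to them is thus uniquely minimized by $\bw=j^{-1/q'}\mathbf{1}$. Again~\eqref{eq:ls} forces $\bw'=\bw$, and so $\Gamma\geq(M/j)^{1-1/q}$. This bound tends to $2^{1-1/q}$ as $j\to\infty$.

\emph{Upper bounds.} If $r=1$, let $\bw'$ arise from clipping the entries of $\bw$ to $[-1,1]$. Then~\eqref{eq:ls} holds and $\|\bw'\|_{q'}\leq M^{1-1/q}=M^\theta$.

Now let $r>1$. Set $\gamma=2M^\theta$ if $r<\infty$ and $\gamma=2^{1-1/q}$ if $r=\infty$. We claim that for every finitely supported distribution $\mP$ on the unit $\ell_{q'}$-ball, every minimizer $\bm{b}\in\mR^M$ of $\mE_\mP\|\balpha-\bm{b}\|_s^s$ satisfies $\|\bm{b}\|_{q'}\leq\gamma$. Given the claim, the minimax theorem shows for every $\bw$ that
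\[
\min_{\|\bw'\|_{q'}\leq\gamma}\sup_{\mP}\;\mE_\mP\big[\|\balpha-\bw'\|_s^s-\|\balpha-\bw\|_s^s\big]
=\sup_{\mP}\min_{\|\bw'\|_{q'}\leq\gamma}\mE_\mP\big[\|\balpha-\bw'\|_s^s-\|\balpha-\bw\|_s^s\big]\leq0.
\]
Thus, some $\bw'$ with $\|\bw'\|_{q'}\leq\gamma$ satisfies~\eqref{eq:ls}, and $\Gamma\leq\gamma$.

To prove the claim, fix a coordinate $i$ with $b_i\neq0$, and write $X=\alpha_i$ and $b=b_i$. By symmetry, we may assume that $b>0$. If $r=\infty$, then $b$ is a median of $X$. Hence $\mP(X\geq b)\geq\frac12$, which gives $b\leq2^{1/q'}\|X\|_{L^{q'}}$. Taking the $\ell_{q'}$-norm over the coordinates yields $\|\bm{b}\|_{q'}\leq2^{1/q'}=\gamma$.

If $r<\infty$, let $k=s-1=1/(r-1)$. The optimality condition for $b$ is
\begin{equation}\label{eq:foc}
\mE[(X-b)_+^k]=\mE[(b-X)_+^k].
\end{equation}
For $k\geq1$, the inequality $b\leq(b-X)_++|X|$ and~\eqref{eq:foc} give
\[
b\;\leq\;\|(X-b)_+\|_{L^k}+\|X\|_{L^k}\;\leq\;2\|X\|_{L^k}.
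\]
For $k<1$, we have $(t-1)_+^k-(1-t)_+^k\leq2|t|-1$ for all $t\in\mR$. Indeed, the left-hand side is at most $-1$ for $t\leq0$, at most $t-1$ for $t\in[0,1]$, and at most $\max\{1,t-1\}$ for $t\geq1$. Substituting $t=X/b$, taking expectations and using~\eqref{eq:foc}, we obtain $b\leq2\|X\|_{L^1}$. In both cases, $|b_i|\leq2\|\alpha_i\|_{L^\mu}$ for $\mu=\max\{k,q'\}$. Since $\|\balpha\|_\mu\leq\|\balpha\|_{q'}\leq1$, this implies that $\|\bm{b}\|_\mu\leq2$. H\"older's inequality then gives $\|\bm{b}\|_{q'}\leq2M^{1/q'-1/\mu}$, and $1/q'-1/\mu=\max\{0,\,(1-1/q)-(r-1)\}=\theta$.
\end{proof}

\subsection*{A.3\quad Proof for Section~\ref{sec:disc}}

\begin{proof}[\bf Proof of Theorem~\ref{thm:discrete}]
\emph{Upper bound in (i).} If $g$ is a substitute for $f$, then $\lf\leq\underline{g}$ and $\overline{g}\leq\uf$, because $\lf$ and $\uf$ are $1$-Lipschitz. Every substitute for $g$ is therefore a substitute for $f$.

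Among all substitutes for $f$, choose $g$ so that it depends on as few features as possible. Suppose that $\lip(g)>2(\Delta+1)^{1/p}$. Then there are $\bz^+$ and $\bz^-$, differing exactly on some set $S\subseteq[K]$, with
\[
c:=g(\bz^+)-g(\bz^-)\;>\;2\big((\Delta+1)|S|\big)^{1/p}\;\geq\;2|T|^{1/p},
\]
where $T$ consists of $S$ and all its neighbors in the interaction graph. Let $g^\pm(\bz)$ be the value of $g$ after the features of $\bz$ in $T$ have been overwritten with those of $\bz^\pm$. Both $g^+$ and $g^-$ belong to $\cF$. A term of $g$ that involves no feature in $S$ cancels in $g^+-g^-$, and every other term involves only features in $T$. The difference $g^+-g^-$ is thus constant, and evaluating it at $\bz^+$ shows that it equals $c$. Since overwriting costs at most $|T|^{1/p}<c/2$, we obtain
\[
\underline{g}\;\leq\;g^-+c/2\;=\;g^+-c/2\;\leq\;\overline{g}.
\]
Hence, $g^-+c/2$ is a substitute for $g$, and so for $f$. It depends on no feature in $T$ and on no feature that $g$ ignores, whereas $g$ depends on some feature in $S$. This contradicts the choice of $g$.

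\emph{Lower bound in (i).} We may assume that $\Delta\geq1$. Fix a feature of degree $\Delta$. Let $\sigma=+1$ if it attains its first level, and $\sigma=-1$ otherwise. Let $\bu\in\{0,1\}^\Delta$ indicate which of its neighbors attain their first level, and write $|\bu|=\mathbf{1}^\top\bu$. Consider
\[
f=t\,\sigma\cdot(|\bu|-\tfrac12)\in\cF,\qquad\text{where }t=(\Delta+1)^{1/p-1}.
\]
Let $\bz$ satisfy $|\bu|\leq1$, let $\bz'$ be arbitrary, and assume that $(\sigma',\bu')$ differs from $(\sigma,\bu)$ in $k$ positions. If $\sigma'=\sigma$, then $|f(\bz)-f(\bz')|\leq tk$. If $\sigma'=-\sigma$, then
\[
|f(\bz)-f(\bz')|\;=\;t\,\big|\,|\bu|+|\bu'|-1\big|\;\leq\;t\,\big(\big|2|\bu|-1\big|+k-1\big)\;=\;tk.
\]
Since $k\leq\Delta+1$, we have $tk\leq k^{1/p}\leq d(\bz,\bz')$. Thus $\lf(\bz)=f(\bz)=\uf(\bz)$, and every substitute $g$ agrees with $f$ wherever $|\bu|\leq1$.

Restrict these $\Delta+1$ features to their first two levels, and fix all other features. Then $g$ becomes a polynomial of degree at most two in $(\sigma,\bu)$, and so $g(+1,\bu)-g(-1,\bu)$ is affine in $\bu$. This difference equals $t(2|\bu|-1)$ for $|\bu|\leq1$, and hence for all $\bu$. Taking $\bu=\mathbf{1}$ gives $\lip(g)\geq t(2\Delta-1)$, which is the claimed bound.

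\emph{Part (ii).} Part~\emph{(i)} with $\Delta=K-1$ gives $\Gamma\geq2K-3$. For the reverse inequality, fix $f\in\cF$. If $\lip(f)\leq2K-3$, then $f$ itself is a suitable substitute. Otherwise, since $p=1$, some change of a single feature alters $f$ by more than $2K-3$. After relabeling features and levels and adding a constant to $f$, we can write $\bz=(\sigma,\bu)\in\{\pm1\}\times\{0,1\}^{K-1}$ and assume that $f(\pm1,\mathbf{1})=\pm c$ with $c>K-\frac32$. The distance from $(\sigma,\bu)$ to $(\pm1,\mathbf{1})$ is $K-1-|\bu|+(1\mp\sigma)/2$. Using these two points in the definitions of the envelopes gives
\begin{equation}\label{eq:cone}
\lf(\sigma,\bu)\leq\frac\sigma2+(1-|\bu|)
\qquad\text{and}\qquad
\uf(\sigma,\bu)\geq\frac\sigma2-(1-|\bu|).
\end{equation}
In particular, the non-empty interval $[\lf(\sigma,\bm{0}),\uf(\sigma,\bm{0})]$ contains a point $\sigma/2+c_\sigma$ with $|c_\sigma|\leq1$. Define
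\[
g(\sigma,\bu)=\frac\sigma2+c_\sigma(1-|\bu|),
\]
which belongs to $\cF$. We have $\lf\leq g\leq\uf$ at $\bu=\bm{0}$ by the choice of $c_\sigma$, and for $|\bu|\geq1$ by~\eqref{eq:cone}. Changing one entry of $\bu$ alters $g$ by at most $1$, and changing $\sigma$ alters it by
\[
\big|1+(c_{+1}-c_{-1})(1-|\bu|)\big|\;\leq\;1+2\max\{1,K-2\}\;=\;2K-3.
\]
Thus, $g$ is a substitute for $f$ with $\lip(g)\leq2K-3$.
\end{proof}

\end{document}
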